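\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\ba}{\mathbf a}
\newcommand{\bq}{\mathbf q}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bD}{\mathbf D}
\newcommand{\fb}{\mathfrak b}

\begin{document}
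\title{Singular vector distribution of sample covariance matrices\\ over the whole spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=\Sigma^{1/2}X$, where $\sqrt N X$ is a real $M\times N$ matrix with independent standardized entries and bounded moments of all orders, $M$ is comparable to $N$, and $\Sigma$ is diagonal with entries bounded above and below. We study finitely many entries of the singular vectors of $Y$, for an arbitrary index, with no regularity assumption on the spectrum of $\Sigma$ and no matching of moments beyond the second. Cusps, the hard edge, critical spikes and outliers are all included. The entries of the left singular vectors are asymptotically independent Gaussians with explicit variances, at the coordinates which do not resonate with the singular value. The entries of a right singular vector behave like projections of fresh data columns on a direction determined by the left one. For i.i.d.\ entries with a fixed non-Gaussian law, they are asymptotically independent standard Gaussians if and only if the sup norm of the left singular vector tends to zero in probability.
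\end{abstract}

\section{Introduction}

The loadings and scores of principal component analysis are the left and right singular vectors of a data matrix. When the dimension is comparable to the sample size, most entries of these vectors are random to leading order, and one wants to know their law.

For Wigner matrices, universality of this law under moment matching is due to Knowles and Yin \cite{KY} and Tao and Vu \cite{TV}. Bourgade and Yau \cite{BY} removed the matching condition, also for covariance matrices with $\Sigma=I$. Joint laws of several projections were found in \cite{MY,BL}. For a general diagonal population, Ding \cite{D} compared the entries of the left and right singular vectors with those of the Gaussian model. His comparison needs two matching moments near the edges and four in the bulk, and it does not identify the limit. Ding, Li and Yang \cite{DLY} proved asymptotic normality of the projections of non-outlier left singular vectors on one fixed direction. They allow a non-diagonal population, and assume vanishing third moments. Related work concerns the size of overlaps \cite{LP,Ny}, including at cusps of Hermitian ensembles \cite{EHR}, and eigenvectors under critical finite-rank deformations \cite{BWZ}.

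Both \cite{D} and \cite{DLY} rest on the anisotropic local law of \cite{KY1} and inherit its regularity assumptions. The edges must be separated from each other and from zero, the density must vanish there like a square root, and it must be bounded below inside each bulk component. This excludes cusps, small gaps, critical spikes and the smallest singular values of nearly square matrices.

In this paper we keep the model of \cite{D} and remove the regularity assumptions, the four moment condition and all restrictions on the index. In this generality the right singular vectors need not be universal. We find their law for every index and give a necessary and sufficient condition for it to be Gaussian.

\paragraph{1.1. The model.} Rows are indexed by $i,j\in\cI_1=\{1,\dots,M\}$ and columns by $\mu,\nu\in\cI_2=\{M+1,\dots,M+N\}$.

\begin{assu}\label{as}
The matrix $X$ has entries $N^{-1/2}q_{i\mu}$, where the $q_{i\mu}$ are independent and real, $\E q_{i\mu}=0$, $\E q_{i\mu}^2=1$ and $\E|q_{i\mu}|^p\le C_p$ for all $p$. The matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_M)$ is deterministic. For a constant $\tau>0$, all $\sigma_i$ and $M/N$ lie in $[\tau,\tau^{-1}]$.
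\end{assu}

Write $Y=\Sigma^{1/2}X=\sum_{k\le M\wedge N}s_k\xi_k\zeta_k^*$, with $s_1\ge s_2\ge\cdots$ and $\lambda_k=s_k^2$. We fix any measurable choice of the singular vectors, and multiply each pair $(\xi_k,\zeta_k)$ by an independent uniform sign.

\paragraph{1.2. The deformed Marchenko--Pastur law.} For $w\in\mathbb C_+$ let $m(w)\in\mathbb C_+$ be the unique solution of
\begin{equation}\label{MP}
\frac1m=-w+\frac1N\sum_i\frac{\sigma_i}{1+\sigma_im}.
\end{equation}
It is the Stieltjes transform of a probability measure $\rho$ on $[0,\infty)$, and it extends continuously to $(0,\infty)$ \cite{SC}. Define
\[
v_i(\lambda)=\frac{\sigma_i}{\lambda|1+\sigma_im(\lambda)|^2},\qquad \fb=\frac1N\sum_i\sigma_i^{-1}.
\]
One convention is needed at the hard edge. If $|M-N|\le N^{\epsilon_0}$ and $\lambda\le N^{-1}$, we set $v_i(\lambda)=\sigma_i/(\lambda+\fb\sigma_i^2)$ instead. Here $\epsilon_0>0$ is a small absolute constant, fixed in Section \ref{par}. In the remaining case the event $\lambda_k=0$ is negligible, and $v_i(0)$ may be defined arbitrarily.

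\paragraph{1.3. Main results.} Fix $n$. Let $\Lambda\subset\{1,\dots,M\wedge N\}$, $I\subset\cI_1$ and $J\subset\cI_2$ be deterministic sets with at most $n$ elements each. Put
\[
\bZ=\Big(N^{3/4}\lambda_k,\ \big(\sqrt{N/v_i(\lambda_k)}\,\xi_k(i)\big)_{i\in I},\ \big(\sqrt N\zeta_k(\mu)\big)_{\mu\in J}\Big)_{k\in\Lambda}.
\]
We call the components indexed by $I$ and $J$ the \emph{left} and \emph{right entries}. Let $\bZ^G$ be obtained from $\bZ$ by replacing all left and right entries by i.i.d.\ standard Gaussians independent of $Y$. A \emph{test function} is a function whose partial derivatives of order $0$ to $3$ are bounded by $1$. For an absolute constant $c_0>0$, also fixed in Section \ref{par}, the \emph{resonance event} is
\[
\mathcal R=\{v_i(\lambda_k)>N^{c_0}\text{ for some }i\in I,\ k\in\Lambda\}.
\]
In the next two theorems, $C$ and the required size of $N$ depend only on $n$, $\tau$ and $(C_p)$.

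\begin{thm}[Gaussian law]\label{T1}
Under Assumption \ref{as}, for every test function $\theta$ and large $N$,
\[
|\E\theta(\bZ)-\E\theta(\bZ^G)|\le N^{-c_0}+C\,\PP(\mathcal R)+C\,\mathbf 1(J\ne\emptyset)\sum_{k\in\Lambda}\big(\E\|\xi_k\|_4^4\big)^{1/2}.
\]
\end{thm}

The last term disappears if the right entries are given their correct law. Let $\ba_k=\Sigma^{1/2}\xi_k/\|\Sigma^{1/2}\xi_k\|$, and let $\bq'_\mu$ be copies of the columns $(q_{i\mu})_{i\in\cI_1}$, independent of each other and of everything else.

\begin{thm}[General law]\label{T2}
Let $\Lambda=\{k\}$, and let $\bZ^*$ be $\bZ^G$ with the right entries replaced by $\langle\ba_k,\bq'_\mu\rangle$, $\mu\in J$. Under Assumption \ref{as}, for every test function $\theta$ and large $N$,
\[
|\E\theta(\bZ)-\E\theta(\bZ^*)|\le N^{-c_0}+C\,\PP(\mathcal R).
\]
\end{thm}

For $I=\emptyset$ the event $\mathcal R$ is empty. Thus Theorem \ref{T2} describes every right singular vector with no hypothesis beyond Assumption \ref{as}.

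\begin{cor}[Criterion for normality]\label{C1}
Under Assumption \ref{as}, let the $q_{i\mu}$ be i.i.d.\ with a fixed non-Gaussian law, and let $k=k_N$ be arbitrary. The following are equivalent.
\begin{enumerate}
\item[(i)] Any fixed number of distinct entries of $\sqrt N\zeta_k$ converge to independent standard Gaussians.
\item[(ii)] This holds for two entries.
\item[(iii)] $\|\xi_k\|_\infty\to0$ in probability.
\end{enumerate}
Moreover, with overwhelming probability, for all $k$ and $N^{-c_0}\le\eta\le1$,
\begin{equation}\label{crit}
\|\xi_k\|_\infty^2\le \frac{C\eta^2}{\rho\{x:|\sqrt x-s_k|\le\eta\}}.
\end{equation}
\end{cor}

\begin{cor}[Populations without resonances]\label{C2}
Suppose that Assumption \ref{as} holds, together with one of the following.
\begin{enumerate}
\item[(a)] For a constant $\tau'>0$ and all $i$, we have $\frac1N\sum_j\sigma_j^2(|\sigma_i-\sigma_j|+\tau')^{-2}\ge1$.
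\item[(b)] All edges and bulk components of $\rho$ are regular in the sense of \cite[Definition 2.7]{KY1}.
\end{enumerate}
Then $|\E\theta(\bZ)-\E\theta(\bZ^G)|\le2N^{-c_0}$ for large $N$, uniformly in $\Lambda,I,J$ and in test functions $\theta$. Also, for every fixed $\epsilon>0$, all $\|\xi_k\|_\infty$ and $\|\zeta_k\|_\infty$ are at most $N^{-1/2+\epsilon}$ with overwhelming probability.
\end{cor}

\paragraph{1.4. Remarks and examples.}

\begin{rem}
Condition (a) holds, for instance, if each $\sigma_i$ has multiplicity at least $cN$. It allows cusps, arbitrarily small gaps and $M=N$. So for these populations all singular vectors have Gaussian entries, including those at a cusp and those of the smallest singular value.

Condition (b) is the setting of \cite{D}. There rigidity and Lemma \ref{det} allow us to replace $\lambda_k$ in $v_i(\lambda_k)$ by its classical location. The polynomial rate and the delocalization bound allow us to truncate functions of polynomial growth. Hence Corollary \ref{C2} contains the edge and bulk singular vector universality theorems of \cite{D}, for one or several components. It needs only two moments and covers all indices.

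Our results do not contain those of \cite{DLY}, since we treat neither non-diagonal $\Sigma$ nor general directions. We have not tried to optimize $c_0$.
\end{rem}

\begin{rem}
Neither of the last two terms in Theorem \ref{T1} can be dropped. Take i.i.d.\ entries with a fixed law $q$, $M/N\to y$ and $\Sigma=\operatorname{diag}(\sigma,1,\dots,1)$ with a fixed $\sigma>1+\sqrt y$. It is known that $\xi_1(1)^2\to\alpha^2/(1+y/(\sigma-1))$ in probability, where $\alpha^2=1-y/(\sigma-1)^2$; see \cite{Paul,BKYY}. The other coordinates are delocalized, as in the proof of Corollary \ref{C2}. Theorem \ref{T2} gives
\[
\sqrt N\zeta_1(\mu)\Rightarrow\pm\big(\alpha q+\sqrt{1-\alpha^2}\,\mathcal N\big),
\]
with an independent standard Gaussian $\mathcal N$ and a uniform sign. Also $v_1(\lambda_1)\le CN$ by Lemma \ref{det}, so the left entry at the spike stays away from zero and is not Gaussian. Non-universality of outlier eigenvectors is a known phenomenon for deformed Wigner matrices; see \cite{CD}.
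\end{rem}

The proof uses neither Dyson Brownian motion nor eigenvalue rigidity. We first make a small polynomial number of rows Gaussian. Where the density is small, these rows push the neighbours of $s_k$ to a distance much larger than $1/N$, and a leave-one-out expansion then identifies the entries. Elsewhere they spread $\zeta_k$ over many singular vectors of the remaining matrix. Their law is invariant under signed permutations of that basis. The signs give a central limit theorem, and the permutations identify its covariance.

Several ingredients come from earlier work. The comparison with a cutoff on inverse squared gaps follows Tao and Vu \cite{TV4,TV}. Bounding a gap by an inner product with an eigenvector of a minor is the idea of Nguyen, Tao and Vu \cite{NTV}. The uniform H\"older bound and the subordination argument adapt ideas of Biane \cite{Bi}. Random relabelling has also been used for eigenstate thermalization in \cite{Rel}.

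Section \ref{tools} collects the tools. Section \ref{red} reduces the main results to a model with Gaussian rows. Sections \ref{sparse} and \ref{dense} treat the two spectral regimes, and the appendix proves the local law.

\medskip
\noindent{\bf Conventions.} The letters $c,C$ denote positive constants, and $A\sim B$ means $cB\le A\le CB$. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-D})$ for every $D$. We write $A\prec B$ if $|A|\le N^{\epsilon}B$ with overwhelming probability for every $\epsilon>0$. Unless a probability is stated, estimates on random quantities below hold with overwhelming probability. They hold simultaneously in all indices by a union bound, and in the spectral parameter by a net argument. We use the standard large deviation bounds for linear and quadratic forms in independent variables \cite[Theorem 3.6]{BK}.

\section{Notations and tools}\label{tools}

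\subsection{A local law without regularity}
For $z=E+\ii\eta$ let
\[
H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad G(z)=(H-z)^{-1},\qquad g(z)=\frac1N\sum_{\mu}G_{\mu\mu}(z).
\]
The $k$-th largest eigenvalue of $H$ is $s_k$, with eigenvector $\bu_k=(\xi_k,\zeta_k)/\sqrt2$. Its distance to the other eigenvalues of $H$, counted with multiplicity, is $\gap_k$. For $\cT\subset\cI_1\cup\cI_2$, let $H^{(\cT)}$ be the minor without the indices in $\cT$, and $G^{(\cT)}$ its resolvent. Let $V=(V_a)_{a\in\cT}$ consist of the columns of $H$ in $\cT$, restricted to the complement of $\cT$. Schur's formula reads
\[
S_\cT(z):=(G_{\cT\cT})^{-1}=H_{\cT\cT}-z-V^*G^{(\cT)}V.
\]
For any real symmetric matrix with eigenpairs $(t_l,\bu_l)$ and resolvent $G$, and any real vector $x$,
\begin{equation}\label{spec}
\sum_l\frac{\langle x,\bu_l\rangle^2}{\max(|t_l-s|,r)^2}\le\frac2r\im\langle x,G(s+\ii r)x\rangle .
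\end{equation}

Put $d=(M-N)/N$, and for $z$ in the first quadrant put $h(z)=zm(z^2)$ and $\omega(z)=-z/h(z)$. Equation \eqref{MP} becomes $\Psi_z(h)=0$, where
\[
\Psi_z(x)=x+\frac1N\sum_i\frac1{z+\sigma_ix}-\frac dz.
\]
Let $\Pi(z)$ be diagonal with $\Pi_i=-(z+\sigma_ih)^{-1}$ and $\Pi_\mu=h$. For an arbitrary large constant $C_1$, let
\[
\bD=\{z\ne0:\ E\ge0,\ \eta\ge0,\ |d|/C_1\le|z|\le C_1\}.
\]
The next two lemmas are proved in the appendix.

\begin{lem}\label{det}
For $z,z'\in\bD$ we have $|h(z)|\sim1$,
\begin{equation}\label{B}
\frac1N\sum_i|B_i|^2\le1,\qquad\text{where }B_i=\frac{\sigma_ih}{z+\sigma_ih}=\frac{\sigma_i}{\sigma_i-\omega},
\end{equation}
and
\begin{equation}\label{hol}
|h(z)-h(z')|\le C(|z-z'|/|z|)^{1/5}.
\end{equation}
For small $z\in\bD$,
\begin{equation}\label{quad}
h+\fb/h=d/z+O(|z|).
\end{equation}
\end{lem}

\begin{lem}\label{law}
Let $\gamma=1/200$ and fix $\epsilon>0$. For all $z\in\bD$ with $\eta\ge N^{-1+\epsilon}$, and all $\cT$ of bounded size,
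\[
|g(z)-h(z)|+\|S_\cT(z)-\Pi_\cT(z)^{-1}\|\le(N\eta)^{-\gamma}.
\]
\end{lem}

We quote two facts on extreme singular values. First, $s_1\le C_0$ with overwhelming probability, for a constant $C_0$ \cite[Theorem 2.10]{BEKYY}. Second, by \cite[Theorem 2]{DF}, which holds for independent standardized entries with bounded third moments,
\begin{equation}\label{smin}
\PP\big(s_{M\wedge N}\le x(|M-N|+1)/N\big)\le(Cx)^{|M-N|+1}+e^{-cN},\qquad x>0.
\end{equation}

We also use Lindeberg's bound. Let $X_j$ be independent and standardized, with bounded third moments, and let $p_j$ be deterministic vectors of bounded dimension. For a test function $\theta$ and a standard Gaussian vector $\mathcal N$,
\begin{equation}\label{lind}
\Big|\E\theta\Big(\sum_jX_jp_j\Big)-\E\theta(\mathcal N)\Big|\le C\Big\|\sum_jp_jp_j^*-1\Big\|+C\sum_j\|p_j\|^3.
\end{equation}

\subsection{Parameters and admissible energies}\label{par}
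We take small absolute constants $\kappa_0,c_1,c_2$, and set
\[
K=\lfloor N^\kappa\rfloor,\qquad L=\lfloor K^{1/10}\rfloor,\qquad\delta=c_1\kappa,\qquad\epsilon=c_2\delta,\qquad\epsilon_0=c_1c_2\kappa_0.
\]
The exponent $\kappa$ depends on the shape of the matrix.
\begin{itemize}
\item In the \emph{square case} $|M-N|\le N^{\epsilon_0}$ we take $\kappa=\kappa_0$. Then $|M-N|\le N^\epsilon$.
\item In the remaining \emph{rectangular case} we take $\kappa=\epsilon_0/5$. Then $|M-N|\ge K^5$.
\end{itemize}
Let $c_0$ be the value of $\epsilon$ in the rectangular case, which is the smaller one. From now on $A\lesssim B$ means $A\le N^{C\epsilon}B$. Every constant $C$ in an exponent is absolute and independent of $\kappa_0,c_1,c_2$. Thus $N^{C\epsilon}$ is negligible against the powers of $N^\delta$ that occur, $N^{C\delta}$ against those of $K$, and $K^C$ against those of $N$.

Let $s_-=0$ in the square case and $s_-=c|d|$ in the rectangular case. By \eqref{smin}, all $s_k$ lie in $[s_-,C_0]$. Put $\hat h(s)=\ii\sqrt\fb$ in the square case when $s\le N^{-1/2}$, and $\hat h(s)=h(s)$ otherwise. Define $\hat\Pi(s)$ as $\Pi$, with $\hat h$ in place of $h$. Then $v_i(s^2)=\sigma_i|\hat\Pi_i(s)|^2$.

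Call a row $i$ \emph{bad at $s$} if $|s+\sigma_i\hat h(s)|<N^{-\epsilon}$. For $s\in[s_-,C_0]$ there are at most $CN^{1-2\epsilon}$ bad rows by \eqref{B}, and they are the rows whose $\sigma_i$ lies in some interval. Order the rows outside $I$ by $\sigma_i$ and cut them into groups of $K$, discarding a remainder. A proportion at most $CN^{-2\epsilon}$ of the groups contains a bad row. By averaging, there is a deterministic group $\cK$ which, with probability at least $1-CN^{-2\epsilon}$, contains no row that is bad at any $s_k$, $k\in\Lambda$. Fix this group, and put
\[
\cI_*=I\cup\cK\cup\cI_2,\qquad\mathcal A=\{s\in[s_-,C_0]:\text{no row of }I\cup\cK\text{ is bad at }s\}.
\]
Choose a smooth $\chi_0$ with values in $[0,1]$ which equals $1$ on $\mathcal A$, vanishes at distance $K^2/N$ from $\mathcal A$, and satisfies $|\chi_0^{(j)}|\le C_j(N/K^2)^j$. With $\chi=\chi(Y)=\prod_{k\in\Lambda}\chi_0(s_k)$, we have
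\begin{equation}\label{chi}
\E(1-\chi)\le\PP(\mathcal R)+CN^{-2\epsilon}.
\end{equation}

We call $s\ge0$ \emph{admissible} if it lies within $3K^2/N$ of $\mathcal A$. For such $s$, \eqref{hol} and \eqref{quad} give
\begin{equation}\label{cont}
|\hat h(s)-\hat h(s')|\le CK^{-2/5}\qquad\text{if }|s-s'|\le CK^2/N.
\end{equation}
In particular $c\le|\hat\Pi_a(s)|\le2N^\epsilon$ for $a\in\cI_*$. The next two lemmas apply to every matrix satisfying Assumption \ref{as} with the given $\Sigma$. Let $\eta_0=N^{-1+2\epsilon/\gamma}$ and $\eta_1=N^{2\epsilon}\eta_0$.

\begin{lem}\label{loc}
For admissible $s$, for $E\ge0$, $\eta\ge\eta_0$ and $|z-s|\le K^2/N$, and for $\cT$ of bounded size,
\begin{equation}\label{loc1}
|g(z)-\hat h(s)|+\|S_\cT(z)-\hat\Pi_\cT(s)^{-1}\|\le C(N\eta)^{-\gamma}.
\end{equation}
If $s\ge K^4/N$, this remains true, with the same $\hat h$, after a given subset of the rows $\cK$ is deleted.
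\end{lem}

\begin{proof}
We have $z\in\bD$. If $\hat h(s)=h(s)$, use Lemma \ref{law} and \eqref{hol}. Otherwise $|d/z|\le(N\eta)^{-1/2}$, and \eqref{quad} gives $h(z)=\ii\sqrt\fb+O((N\eta)^{-1/2})$.

For the last claim, let $g',h'$ belong to the smaller matrix. At $z_1=s+\ii K^2/N$, interlacing gives $|g-g'|\le C/K$. Hence $|h(z_1)-h'(z_1)|\le CK^{-2\gamma}$ by Lemma \ref{law}. Now apply \eqref{hol} to $h$ and $h'$.
\end{proof}

For these $z$ and for $a,a'\in\cI_*$ it follows that
\begin{equation}\label{bds}
|G_{aa'}|\lesssim1,\qquad\im\Tr G\le CN,\qquad\im V_a^*G^{(\cT)}V_a\le C\quad(a\in\cT).
\end{equation}
By \eqref{spec},
\begin{equation}\label{deloc}
\bu_k(a)^2\lesssim N^{-1}\qquad\text{if $s_k$ is admissible and }a\in\cI_*.
\end{equation}
If in addition $\im\hat h(s)\ge N^{-\delta}$, then \eqref{loc1} at $\eta=K/N$ gives $|G_{ii}|+|G^{(\mu)}_{ii}|\le CN^\delta$ for \emph{every} row $i$. In that case
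\begin{equation}\label{deloc2}
\|\xi\|_\infty\le KN^{-1/2}
\end{equation}
for the left singular vectors $\xi$, with singular value within $1/N$ of $s$, of $Y$ and of $Y$ with one column deleted.

\begin{lem}\label{res}
(i) Let $\cT\subset\cI_*$ have bounded size, let $s$ be admissible, and let $E\ge0$ satisfy $|E-s|\le K^2/(2N)$ and $\operatorname{dist}(E,\operatorname{spec}H^{(\cT)})\ge\eta_1$. Then the number of eigenvalues of $H$ above $E$ exceeds that of $H^{(\cT)}$ by exactly $\#\{a\in\cT:\re\hat\Pi_a(s)>0\}$.

(ii) Obtain $\tilde Y$ from $Y$ by replacing $p\le2K$ rows or columns in $\cI_*$ by independent ones which satisfy Assumption \ref{as}. If $s_k$ or $\tilde s_k$ lies in $\operatorname{supp}\chi_0$, then $|s_k-\tilde s_k|\le2p\eta_1$. In particular $|\chi(Y)-\chi(\tilde Y)|\lesssim K^{-1}$.
\end{lem}

\begin{proof}
(i) By \eqref{spec} and \eqref{bds}, $\|S_\cT(E)-S_\cT(E+\ii\eta_0)\|\le C\eta_0/\eta_1$. So the real matrix $S_\cT(E)$ is within $CN^{-2\epsilon}$ of $\hat\Pi_\cT(s)^{-1}$, whose diagonal entries have modulus at least $N^{-\epsilon}/2$. This determines the inertia of $S_\cT(E)$. The inertia of $H-E$ is the sum of those of $H^{(\cT)}-E$ and $S_\cT(E)$.

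(ii) Replace one row or column at a time. For one replacement, with $s_k$ admissible, both $s_k$ and $\tilde s_k$ lie between the $k$-th and $(k-1)$-th eigenvalues of the common minor. If they differ by more than $2\eta_1$, take $E$ between them at distance $\eta_1$ from $s_k$. By (i), the two matrices have equally many eigenvalues above $E$, which is a contradiction. The total displacement is $o(K^2/N)$, so admissibility persists throughout.
\end{proof}

\section{Reduction to Gaussian rows}\label{red}

The \emph{Gaussian-row model} is obtained by making the variables $q_{i\mu}$ with $i\in\cK$ standard Gaussian. The columns $\bq'_\mu$ keep their original law. By averaging over the random signs, we may assume that $\theta$ is unchanged when all entries with one index $k$ change sign.

Let $\varrho$ be uniform on $[N^{-\delta},2N^{-\delta}]$ and independent of everything else. Call $k$ \emph{dense} if $\im\hat h(s_k)>\varrho$, and \emph{sparse} otherwise. Let
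\[
\Xi=\{|\im\hat h(s_k)-\varrho|\ge N^{-2\delta}\text{ for all }k\in\Lambda\},\qquad\text{so that }\PP(\Xi^c)\le CN^{-\delta}.
\]
On $\Xi\cap\{\chi>0\}$, moving $s_k$ by $O(K^2/N)$ does not change its type, by \eqref{cont}.

Let $\bZ^\flat$ be $\bZ$ with all entries of the dense indices replaced by independent standard Gaussians. Let $\bZ^\sharp$ be $\bZ^G$ with the right entries of the sparse indices replaced by $\langle\ba_k,\bq'_\mu\rangle$. The following propositions are proved in Sections \ref{sparse} and \ref{dense}.

\begin{prop}\label{Ps}
In the Gaussian-row model, for distinct $k,l\in\Lambda$ in the last bound,
\begin{gather}
\PP(\chi>0,\ k\text{ sparse},\ \gap_k\le N^{-1+\delta/8})\lesssim N^{-\delta/8},\label{gs}\\
\big|\E\chi\,[\theta(\bZ^\flat)-\theta(\bZ^\sharp)]\big|\le N^{-3\epsilon},\qquad
\E\,\chi\mathbf 1(k,l\text{ sparse})|\langle\ba_k,\ba_l\rangle|\le N^{-3\epsilon}.\label{ls}
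\end{gather}
\end{prop}

\begin{prop}\label{Pd}
In the Gaussian-row model, for $k\in\Lambda$,
\begin{gather}
\PP(\chi>0,\ k\text{ dense},\ \gap_k\le N^{-1-\delta})\lesssim N^{-\delta},\label{gd}\\
\big|\E\chi\,[\theta(\bZ)-\theta(\bZ^\flat)]\big|\le N^{-3\epsilon}.\label{ld}
\end{gather}
\end{prop}

\subsection{The comparison argument}

\begin{lem}\label{comp}
Let $\Theta$ be a bounded function of the variables $Ns_k$, $\bu_k$ and $\sqrt N\bu_k(a)$, for $k\in\Lambda$ and $a\in I\cup J$, which is even in each eigenvector. Suppose that, where $\chi>0$, its derivatives of order at most three have Euclidean operator norm at most $C(1+\max|\sqrt N\bu_k(a)|)^3$. Then the values of $\E\chi\Theta$ in the original model and in the Gaussian-row model differ by $\lesssim N^{-\delta/8}$.
\end{lem}

\begin{proof}
Let $\Gamma_k=\sum(t-s_k)^{-2}$, where the sum is over the other eigenvalues $t$ of $H$. Let $\Omega=\prod_{k\in\Lambda}\Omega_0(\Gamma_k/(N^2K))$, where $\Omega_0$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Then $\Phi=\chi\Omega\Theta$ is a $C^3$ function of each matrix entry. We replace the $KN$ entries in the rows $\cK$ one at a time.

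Regard $\Phi$ as a function of the current entry $x=Y_{i\mu}$, and let $\cT=\{i,\mu\}\cup I\cup J$. The matrix $S_\cT$ depends on $x$ only through $H_{\cT\cT}$. Hence, with overwhelming probability in the other entries, $|G_{aa'}(s+\ii\eta_0)|\lesssim1$ for all $a,a'\in\cT$, all admissible $s$ and all $|x|\le N^{-1/3}$.

Let such a value $x_0$ lie in the support of $\Phi$, and fix $k\in\Lambda$. Then $\gap_k\ge\ell_0:=(2N^2K)^{-1/2}$. On the annulus $\ell_0/4\le|z-s_k|\le\ell_0/2$, comparison with $s_k+\ii\eta_0$ by the spectral theorem gives
\[
|G_{aa'}(z)|\le K^C,\qquad\|G(z)e_a\|\le K^C\sqrt N,\qquad\|G(z)\|_{HS}\le K^CN.
\]
By the rank-two resolvent formula, these bounds persist for complex $x$ with $|x-x_0|\le K^{-C'}$, if $C'$ is large. The resolvent changes by at most $K^CN|x-x_0|$ in norm. So the Riesz projection $P(x)$ for the circle $|z-s_k|=\ell_0/2$ is analytic and of rank one, with $\|P(x)-P(x_0)\|\le1/10$ and $\|P(x)e_a\|\le K^CN^{-1/2}$. With $\bu=\bu_k(x_0)$, the formulas
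\[
s_k(x)=\Tr H(x)P(x),\qquad\bu_k(x)=\frac{P(x)\bu}{(\bu^*P(x)\bu)^{1/2}},\qquad\Gamma_k(x)=\Tr\Big(\frac1{2\pi\ii}\oint\frac{G(z,x)\,dz}{z-s_k(x)}\Big)^2
\]
give analytic continuations. On this disc $N(s_k(x)-s_k(x_0))$, $\|\bu_k(x)\|$, $\sqrt N\bu_k(x)(a)$ and $\Gamma_k(x)/N^2$ are bounded by $K^C$. Cauchy's estimates yield $|\Phi^{(j)}(x_0)|\le K^C$ for $j\le3$.

The first two moments match. By Taylor's formula, one replacement changes $\E\Phi$ by at most $K^CN^{-3/2}$, and all of them change it by at most $N^{-1/4}$.

It remains to remove $\Omega$. If $\chi>0$ and $\gap_k\ge N^{-1-\delta}$, then $\Gamma_k\lesssim N^{2+2\delta}$ by \eqref{spec} and \eqref{bds}. So \eqref{gs} and \eqref{gd} give $\E\chi(1-\Omega)\lesssim N^{-\delta/8}$ in the Gaussian-row model. The two values of $\E\chi\Omega$ differ by at most $N^{-1/4}$, by the case $\Theta=1$. The two values of $\E\chi$ differ by $\lesssim K^{-1}$, by Lemma \ref{res}. Hence $\E\chi(1-\Omega)\lesssim N^{-\delta/8}$ in the original model too.
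\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Work first in the Gaussian-row model. By \eqref{ls} and \eqref{ld}, we may replace $\bZ$ by $\bZ^\sharp$ in $\E\chi\theta(\bZ)$. Apply \eqref{lind} to the variables $\bq'_\mu$, using \eqref{ls} and $\|\ba_k\|_3^3\le C\|\xi_k\|_4^2$. This gives
\[
|\E\chi[\theta(\bZ)-\theta(\bZ^G)]|\le CN^{-3\epsilon}+C\mathbf 1(J\neq\emptyset)\sum_{k\in\Lambda}(\E\chi\|\xi_k\|_4^4)^{1/2}.
\]
If $\Lambda=\{k\}$, then $\bZ^\sharp=\bZ^*$ for sparse $k$. For dense $k$, \eqref{deloc2} and \eqref{lind} compare $\bZ^\sharp$ with $\bZ^*$. Hence $|\E\chi[\theta(\bZ)-\theta(\bZ^*)]|\le CN^{-3\epsilon}$.

Next mollify the functions $s\mapsto v_i(s^2)^{-1/2}$ on the scale $1/N$. By \eqref{cont} and \eqref{deloc}, this changes $\bZ$ by $\lesssim K^{-2/5}$ where $\chi>0$, in either model. Lemma \ref{comp} now applies to $\theta(\bZ)$ and to $\|\xi_k\|_4^4$. It also applies to the averages of $\theta(\bZ^G)$ and $\theta(\bZ^*)$ over the auxiliary variables, because $\E|\langle x,\bq'_\mu\rangle|^3\le C\|x\|^3$. So both bounds pass to the original model, and \eqref{chi} removes $\chi$.
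\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Theorem \ref{T1} with $I=\emptyset$ shows that (iii) implies (i), and (i) implies (ii).

Assume (ii), and let $\varphi_\ba(t)=\E e^{\ii t\langle\ba,\bq'_\mu\rangle}$ for deterministic $\ba$. By Theorem \ref{T2}, the characteristic function of the two entries at $(t,0)$ and $(t,-t)$ gives $\E\varphi_{\ba_k}(t)\to e^{-t^2/2}$ and $\E|\varphi_{\ba_k}(t)|^2\to e^{-t^2}$. Therefore
\[
\E\int|\varphi_{\ba_k}(t)-e^{-t^2/2}|^2e^{-t^2}dt\to0.
\]
If (iii) fails, then along a subsequence there are deterministic unit vectors $\ba$ with $\|\ba\|_\infty\ge c$ and $\langle\ba,\bq'_\mu\rangle\Rightarrow\mathcal N$. Split off the largest coordinate and pass to a further subsequence. This writes $\mathcal N$ as an independent sum in which one summand is a nonzero multiple of $q$. By Cram\'er's theorem $q$ is Gaussian, a contradiction.

For \eqref{crit}, let $z=s_k+\ii\eta$, which lies in $\bD$ by \eqref{smin}. Since $(N\eta)^{-\gamma}\le\eta$, Lemma \ref{law} gives $|G_{ii}(z)|^{-1}\ge\tau\im h(z)$. Now use $\xi_k(i)^2\le2\eta|G_{ii}(z)|$ and $\im h(z)\ge\rho\{x:|\sqrt x-s_k|\le\eta\}/(4\eta)$.
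\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Under (a), the inequality $|\omega-\sigma_i|<\tau'$ would contradict \eqref{B}. Hence $|z+\sigma_ih|=|h||\sigma_i-\omega|\ge c$ on $\bD$.

Under (b), each $\lambda_k$ is within $N^{-1/2}$ of $\operatorname{supp}\rho\cap[\tau,\infty)$, by rigidity \cite[Theorem 3.12]{KY1}. At the edges $|1+\sigma_im|\ge c$ by assumption, and this extends to a neighbourhood by \eqref{hol}. On the rest of the support $\im m\ge c$. So $|z+\sigma_ih|\ge c$ near every $s_k$.

In both cases $v_i(\lambda_k)\le C$ with overwhelming probability. For any fixed $\epsilon'>0$ the point $s_k+\ii N^{-1+\epsilon'}$ lies in $\bD$ by \eqref{smin}. Lemma \ref{law} at this point gives the delocalization bound. Theorem \ref{T1} completes the proof.
\end{proof}

\subsection{The basis of the minor}\label{basis}
From now on $Y$ is the Gaussian-row model. Let $W$ be the block of rows $\cK$, and $Y'$ the remaining matrix. Quantities belonging to $Y'$ carry a prime. Write
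\[
Y'=\sum_{\beta=1}^Nt_\beta\psi_\beta\phi_\beta^*,
\]
where $(\phi_\beta)$ is an orthonormal basis of $\mathbb R^{\cI_2}$ and $\psi_\beta=0$ when $t_\beta=0$. In $\ker Y'$ we choose the basis from Haar measure, independently of $W$. Given $Y'$ and this basis, the vectors $\bw_\beta=W\phi_\beta$ are i.i.d.\ centered Gaussians with covariance $\Sigma_\cK/N$. All these vectors are extended by zero to $\cI_1\cup\cI_2$.

Let $G^{[\beta]}$ be the resolvent of the compression of $H$ to $\{\psi_\beta,\phi_\beta\}^\perp$. It does not involve $\bw_\beta$. Put $\Delta_\beta=\bw_\beta^*G^{[\beta]}\bw_\beta$. Since $H\psi_\beta=t_\beta\phi_\beta$ and $H\phi_\beta=t_\beta\psi_\beta+\bw_\beta$, Schur's formula gives
\begin{equation}\label{sch}
\phi_\beta^*G\phi_\beta=\frac{-1}{z+\Delta_\beta-t_\beta^2/z},\qquad
\psi_\beta^*G\psi_\beta=\frac{-1}{z-t_\beta^2/(z+\Delta_\beta)},\qquad
\bw_\beta^*G\bw_\beta=\Delta_\beta+\Delta_\beta^2\,\phi_\beta^*G\phi_\beta,
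\end{equation}
where the middle formula is for $t_\beta>0$.

\begin{lem}\label{self}
Let $s,z$ be as in Lemma \ref{loc}, and put $\Delta=-\frac1N\sum_{j\in\cK}\sigma_j/(z+\sigma_jg)$. Then $|\Delta|+|\Delta_\beta|\lesssim K/N$ and $\im\Delta\ge c(K/N)\im g$. There is an absolute constant $C_2$ such that
\begin{equation}\label{rel}
|\Delta_\beta-\Delta|\le\tfrac12\im\Delta\qquad\text{if }\ \im g\ge\max\{N^{C_2\epsilon}/(N\eta),\,K^{-1/3}\}.
\end{equation}
For $s\ge K^4/N$ the same holds if at most $K/2$ given rows are first deleted from $Y$ and from $\cK$.
\end{lem}

\begin{proof}
By Lemma \ref{loc}, $cN^{-\epsilon}\le|z+\sigma_jg|\le C$ for $j\in\cK$. This gives the claims about $\Delta$. Let $\Upsilon=\sqrt{\im g/(N\eta)}+(N\eta)^{-1}$.

Apply Schur's formula to $G^{[\beta]}$ at two rows $j,j'\in\cK$. Compressing by one dimension changes a resolvent by at most $1/\eta$ in trace norm. So the $\cI_2\times\cI_2$ block of the resulting minor resolvent has trace $Ng+O(1/\eta)$. By the Ward identity its Hilbert--Schmidt norm is $O(N\Upsilon)$. The rows $j,j'$ are isotropic Gaussian vectors, so the large deviation bounds give
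\[
\big|G^{[\beta]}_{jj'}+\delta_{jj'}(z+\sigma_jg)^{-1}\big|\lesssim\Upsilon.
\]
Hence $\|G^{[\beta]}_{\cK\cK}\|_{HS}\lesssim\sqrt K+K\Upsilon$. The large deviation bound in $\bw_\beta$ now gives $|\Delta_\beta-\Delta|\lesssim(K/N)(K^{-1/2}+\Upsilon)$, which implies the remaining claims. The proof is unchanged after deleting rows.
\end{proof}

\section{Singular vectors near edges, cusps and outliers}\label{sparse}

This section proves Proposition \ref{Ps}. Fix $\cK_0\subset\cK$ of size $K_0=\lfloor N^{\delta/2}\rfloor$, and let $Y''$ be $Y$ without these rows. Put $r_0=N^{-1+\delta}$. The rows $\cK\setminus\cK_0$ will bound the number of nearby singular values, and the rows $\cK_0$ will separate them.

\subsection{Level repulsion}

\begin{lem}\label{count}
For every admissible $E$ with $\im\hat h(E)\le3N^{-\delta}$, the matrix $Y''$ has $\lesssim1$ singular values within $r_0$ of $E$.
\end{lem}

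\begin{proof}
The hypothesis forces $E\ge K^4/N$. In this proof $g$ and $\Delta$ belong to $Y''$, and $z=E+\ii r_0$. It suffices to show $\im g(z)\lesssim N^{-\delta}$. So we may assume $\im g\ge N^{C_2\epsilon-\delta}$, and then \eqref{rel} applies.

If $|x|\le\frac12\im A$, then $\im(-1/(A+x))\le6\im(-1/A)$. Summing the first formula of \eqref{sch} over $\beta$, we get
\[
\im g(z)\le\frac6N\im\sum_\beta\frac z{t_\beta^2-z(z+\Delta)}=6\im\Big(\frac z{z_*}g'(z_*)\Big),\qquad z_*=z\sqrt{1+\Delta/z}.
\]
Here $z_*=z+\Delta/2+O(|\Delta|^2/E)$. Therefore $|z_*-E|\lesssim K/N$, $\im z_*\ge\sqrt K/N$ and $|z/z_*-1|\le K^{-2}$. Lemma \ref{loc} for $Y'$ bounds the right-hand side by $CN^{-\delta}$.
\end{proof}

\begin{proof}[Proof of \eqref{gs}]
Resample the rows $\cK_0$, and let $E$ be the $k$-th singular value of the resampled matrix. Condition on $Y''$ and $E$. By Lemma \ref{res}, on the event in \eqref{gs} we have $|s_k-E|\lesssim K_0/N$, and $E$ satisfies the hypothesis of Lemma \ref{count}.

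In this proof $t_\beta,\phi_\beta,\bw_\beta$ are defined as in Section \ref{basis}, but from $Y''$ and the rows $\cK_0$. In the basis $(\phi_\beta)$,
\[
Y^*Y=Q:=\operatorname{diag}(t_\beta^2)+(\langle\bw_\beta,\bw_{\beta'}\rangle)_{\beta,\beta'}.
\]
Call $\beta$ \emph{near} if $|t_\beta-E|\le r_0$, and \emph{far} otherwise. There are $\lesssim1$ near indices. So, with overwhelming probability, the Gaussian matrix with columns $(\bw_\beta)_{\rm near}$ has smallest singular value at least $c\sqrt{K_0/N}$. By Chevet's inequality and Gaussian concentration,
\begin{equation}\label{chev}
\Big\|\sum_{\rm far}\frac{\bw_\beta\bw_\beta^*}{|t_\beta-E|}\Big\|\le\frac CN\Big(\sum_{\rm far}\frac1{|t_\beta-E|}+\frac{K_0}{r_0}\Big)\le C\log N.
\end{equation}
The last step uses a dyadic decomposition and Lemma \ref{law} for $Y''$.

Let $x$ be a unit eigenvector of $Q$, or of $Q$ with one near coordinate deleted. Suppose that its eigenvalue is $t^2$, with $|t-E|\le r_0/2$. Put $y=\sum_\beta x_\beta\bw_\beta$. For far $\beta$ we have $x_\beta=\langle\bw_\beta,y\rangle/(t^2-t_\beta^2)$. Hence \eqref{chev} gives
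\begin{equation}\label{far}
\|x_{\rm far}\|\lesssim\frac{\|y\|}{E\sqrt{r_0}},\qquad\Big\|\sum_{\rm far}x_\beta\bw_\beta\Big\|\lesssim\frac{\|y\|}E.
\end{equation}
The second bound implies $\sqrt{K_0/N}\,\|x_{\rm near}\|\lesssim\|y\|/E$. Since $\|x\|=1$ and $r_0\ge K_0/N$, we conclude that
\begin{equation}\label{ylow}
\|y\|\gtrsim E\sqrt{K_0/N}.
\end{equation}

For the eigenvector $x$ that represents $\zeta_k$, we have $y=s_k\xi_k|_{\cK_0}$. So \eqref{deloc} and \eqref{far} give $\|x_{\rm far}\|\lesssim N^{-\delta/4}$. Thus some near $\beta$ has $|x_\beta|\gtrsim1$.

Delete this coordinate. By interlacing, the $k$-th or $(k-1)$-th eigenvalue $t^2$ of the minor satisfies $|s_k-t|\le\gap_k$. Let $x',y'$ be its two vectors, which are independent of $\bw_\beta$ for each fixed $\beta$ and index. Pairing the eigenvalue equation for $x$ with $x'$ gives
\[
(s_k^2-t^2)\langle x',x\rangle=x_\beta\langle\bw_\beta,y'\rangle.
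\]
By \eqref{ylow}, the event in \eqref{gs} therefore forces
\[
\sqrt N\,|\langle\bw_\beta,y'\rangle|/\|y'\|\lesssim N\gap_k/\sqrt{K_0}\lesssim N^{-\delta/8}.
\]
For each near $\beta$ and each of the two indices, the left-hand side is conditionally the modulus of a Gaussian with variance at least $\tau$. A union bound over these $\lesssim1$ choices finishes the proof.
\end{proof}

\subsection{The leave-one-out expansion}
Let $\cT\subset\cI_*$ have at most $2n$ elements, and let $\tilde Y$ be $Y$ with these rows and columns resampled. Then $\tilde Y$ has the law of $Y$ and is independent of $V$. Put $\ell=N^{-1+\delta/8}$ and $\mathcal E=N^{-\gamma\delta/20}$.

\begin{lem}\label{cav}
Suppose that $\tilde s_k\in\operatorname{supp}\chi_0$ and that the corresponding gap of $\tilde H$ exceeds $\ell$. For a suitable choice of the sign of $\bu_k$, we have $\|\bu_k-\tilde\bu_k\|\le\mathcal E$ and, for $a\in\cT$,
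\[
|\im\hat\Pi_a(\tilde s_k)|\le\mathcal E,\qquad\sqrt N\,\big|\bu_k(a)+\re\hat\Pi_a(\tilde s_k)\,\langle V_a,\tilde\bu_k\rangle\big|\le\mathcal E.
\]
\end{lem}

\begin{proof}
By interlacing, $H^{(\cT)}$ has at most $2n+1$ eigenvalues within $\ell$ of $\tilde s_k$. Choose $E_\pm$ with $\pm(E_\pm-\tilde s_k)\in[\ell/2,3\ell/4]$, at distance at least $c\ell$ from its spectrum. By Lemma \ref{res}(i) for $\tilde H$, the minor has exactly one eigenvalue in $(E_-,E_+)$. Call its eigenvector $\bu'$, and let $R(s)$ be the resolvent of the minor restricted to the orthogonal complement of $\bu'$. By Lemma \ref{res}(ii), $|s_k-\tilde s_k|\lesssim1/N$.

Write $\bu_\cT$ for the restriction of $\bu_k$ to $\cT$. For some real $\alpha$, the eigenvalue equation gives
\begin{equation}\label{two}
\bu_k|_{\cT^c}=\alpha\bu'-R(s_k)V\bu_\cT,\qquad\big(H_{\cT\cT}-s_k-V^*R(s_k)V\big)\bu_\cT=-\alpha V^*\bu'.
\end{equation}
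By \eqref{spec} and \eqref{bds}, $\|R(s_k)V_a\|^2\le C/\ell$. By \eqref{deloc}, $\|\bu_\cT\|\lesssim N^{-1/2}$. So, up to sign, $\|\bu_k-\bu'\|\lesssim N^{-\delta/16}$. The same holds for $\tilde\bu_k$. We fix the signs of $\bu'$ and then of $\bu_k$ accordingly.

The vectors $\bu'$ and $\tilde\bu_k$ are independent of $V$. Hence $|\langle V_a,\bu'\rangle|\lesssim N^{-1/2}$ and $|\langle V_a,\bu'-\tilde\bu_k\rangle|\lesssim N^{-1/2-\delta/16}$. For $\eta=N^{-1+\delta/16}$,
\[
\|V^*G^{(\cT)}(s_k+\ii\eta)V-V^*R(s_k)V\|\le\|V^*\bu'\|^2/\eta+C\eta/\ell\lesssim N^{-\delta/16}.
\]
By \eqref{loc1}, the real matrix on the left of the second equation in \eqref{two} differs from $\hat\Pi_\cT(\tilde s_k)^{-1}$ by $\lesssim N^{-\gamma\delta/16}$. Inverting it proves the lemma.
\end{proof}

\begin{proof}[Proof of \eqref{ls}]
Put $\boldsymbol\alpha_k=-\re\hat h(s_k)\,\Sigma^{1/2}\xi_k$. We discard the event that $\chi(\tilde Y)>0$ and that, for $\tilde Y$, either $\Xi$ fails or a sparse index has gap at most $\ell$. By \eqref{gs} it has probability $\lesssim N^{-\delta/8}$. By Lemma \ref{res}, we may then replace $\chi$, the types of the indices and the variables $N^{3/4}\lambda_k$ by those of $\tilde Y$.

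Take $\cT=I\cup J$. By Lemma \ref{cav}, up to errors $\lesssim\mathcal E$ and a common sign, the left and right entries of a sparse index $k$ are
\[
\pm\sum_{\nu\notin J}\tilde\zeta_k(\nu)q_{i\nu}\quad(i\in I),\qquad\sum_{j\notin I}\tilde{\boldsymbol\alpha}_k(j)q_{j\mu}\quad(\mu\in J).
\]
The signs in the first family are determined by $\tilde Y$. The two families involve disjoint variables, all independent of $\tilde Y$. The $\tilde\zeta_k$ are orthonormal and satisfy \eqref{deloc}, so \eqref{lind} replaces the first family by independent standard Gaussians. The coordinates in $I\cup\cK$ of $\tilde{\boldsymbol\alpha}_k$ have norm $\lesssim\sqrt{K/N}$, so the second family may be replaced by $\langle\tilde{\boldsymbol\alpha}_k,\bq'_\mu\rangle$. Since $\tilde Y$ has the law of $Y$, this proves the first bound in \eqref{ls} with $\boldsymbol\alpha_k$ in place of $\ba_k$, and with error $\lesssim\mathcal E$.

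It remains to show that the $\boldsymbol\alpha_k$ are nearly orthonormal. For $k,l\in\Lambda$, possibly equal, put $\mathcal D=\delta_{kl}-\langle\boldsymbol\alpha_k,\boldsymbol\alpha_l\rangle$ and $\chi_{kl}=\chi\mathbf 1(k,l\text{ sparse})$. The product $\mathcal D\zeta_k(\mu)\zeta_l(\mu)$ does not depend on the signs of the singular vectors. Apply Lemma \ref{cav} with $\cT=\{\mu\}$, use \eqref{deloc} on the discarded event, and integrate over column $\mu$. Uniformly in $\mu\in\cI_2$ this gives
\[
\big|\E\,\chi_{kl}\mathcal D\,\big(N\zeta_k(\mu)\zeta_l(\mu)-\langle\boldsymbol\alpha_k,\boldsymbol\alpha_l\rangle\big)\big|\lesssim\mathcal E.
\]
Average over $\mu$ and use $\langle\zeta_k,\zeta_l\rangle=\delta_{kl}$. The result is $\E\chi_{kl}\mathcal D^2\lesssim\mathcal E$. Finally $\boldsymbol\alpha_k=\pm\|\boldsymbol\alpha_k\|\ba_k$, the sign is immaterial, and $\|\boldsymbol\alpha_k\|\sim1$ for sparse $k$. Both bounds in \eqref{ls} follow.
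\end{proof}

\section{Singular vectors in the bulks and at the hard edge}\label{dense}

This section proves Proposition \ref{Pd}. We begin with the gap.

\begin{proof}[Proof of \eqref{gd}]
By \eqref{smin} we may assume $s_k>2N^{-1-\delta}$, at a cost $CN^{-\delta}$ in probability. By \eqref{deloc}, there are $\gtrsim N$ columns $\mu$ with $|\zeta_k(\mu)|\ge N^{-1/2}/2$. For such a $\mu$, the $k$-th or $(k-1)$-th eigenvalue $t$ of $H^{(\mu)}$ is positive and within $\gap_k$ of $s_k$. Let $\bu'=(\xi',\zeta')/\sqrt2$ be its eigenvector. The identity $(s_k-t)\langle\bu',\bu_k\rangle=\bu_k(\mu)\langle V_\mu,\bu'\rangle$ and \eqref{deloc2} give
\[
\sqrt N\,|\langle V_\mu,\xi'\rangle|\le4N^{-\delta},\qquad\|\xi'\|_\infty\le KN^{-1/2}.
\]
For each fixed $\mu$ and index, this event has probability at most $CN^{-\delta}$ by the Berry--Esseen theorem. Markov's inequality for the number of such $\mu$ proves the claim.
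\end{proof}

\subsection{The coefficients in the basis of the minor}
We use the notation of Section \ref{basis}, and put $r=KN^{-1+\delta}$. The dimensions of $Y'$ differ by at least $K/2$. By \eqref{smin}, it has full rank and
\begin{equation}\label{tmin}
t_\beta\ge2R\quad\text{whenever }t_\beta>0,\qquad R:=cK/N.
\end{equation}
Let $b_{k\beta}=\langle\psi_\beta,\xi_k\rangle$ and $c_{k\beta}=\langle\phi_\beta,\zeta_k\rangle$. If $s_k>0$, the part of $\xi_k$ outside $\cK$ equals $Y'\zeta_k/s_k=\sum_\beta b_{k\beta}\psi_\beta$. Thus the unnormalized entries are $\sum_\beta p^a_{k\beta}$, where
\[
p^i_{k\beta}=\sqrt N\,b_{k\beta}\psi_\beta(i)\quad(i\in I),\qquad p^\mu_{k\beta}=\sqrt N\,c_{k\beta}\phi_\beta(\mu)\quad(\mu\in J).
\]
For admissible $s$ and $a,a'\in I\cup J$, we have
\begin{equation}\label{Gp}
|G'_{aa'}(z)|\lesssim1,\quad|g'(z)|\le C\qquad\text{for $z$ as in Lemma \ref{loc} with }|z|\ge R.
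\end{equation}
For $s\ge K^4/N$ this is Lemma \ref{loc}. Otherwise we are in the square case and $z$ is small. Then it follows from Lemmas \ref{det} and \ref{law} for $Y'$, since $|d'|\le2K/N$.

\begin{lem}\label{tail}
If $s_k>0$ is admissible and $a\in I\cup J$, then
\[
\sum_{\beta:\,|t_\beta-s_k|>r}\big(b_{k\beta}^2+c_{k\beta}^2+(p^a_{k\beta})^2\big)\lesssim N^{-\delta}.
\]
\end{lem}

\begin{proof}
Take $z=s_k+\ii\eta_0$. For these $\beta$ we have $|z-t_\beta^2/z|\ge|z-t_\beta|\ge r$, while $|\Delta_\beta|\lesssim K/N$. So \eqref{sch} gives $|\bw_\beta^*G\bw_\beta|\lesssim K/N$, and hence $\langle\bw_\beta,\xi_k\rangle^2\lesssim K/N^2$. The eigenvalue equations are $t_\beta c_{k\beta}=s_kb_{k\beta}$ and $t_\beta b_{k\beta}+\langle\bw_\beta,\xi_k\rangle=s_kc_{k\beta}$. They give
\[
|b_{k\beta}|+|c_{k\beta}|=|\langle\bw_\beta,\xi_k\rangle|/|s_k-t_\beta|.
\]
Summing with \eqref{spec} and \eqref{Gp}, we get the bound $K/(Nr)=N^{-\delta}$ for each of the three terms.
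\end{proof}

For the next three lemmas, fix a deterministic admissible $E$ with $\im\hat h(E)\ge N^{-\delta}/2$, and let $\cB=\{\beta:|t_\beta-E|\le5r\}$.

\begin{lem}\label{flat}
Let $\bu$ be a unit eigenvector of $H$ with eigenvalue $t$, where $\big||t|-E\big|\le5r$. Then $\langle\bu,\psi_\beta\rangle^2+\langle\bu,\phi_\beta\rangle^2\le N^{C\delta}/K$ for $\beta\in\cB$.
\end{lem}

\begin{proof}
By the symmetry of the spectrum we may take $t\ge0$. At $z=t+\ii N^{-1+2\delta/\gamma}$, Lemma \ref{loc} gives $\im g\ge cN^{-\delta}$. So $\im\Delta_\beta\ge cKN^{-1-\delta}$ by Lemma \ref{self}. By \eqref{sch},
\[
|\phi_\beta^*G\phi_\beta|\le\frac1{\im\Delta_\beta},\qquad|\psi_\beta^*G\psi_\beta|\le\frac{|z+\Delta_\beta|^2}{t_\beta^2\im\Delta_\beta}\quad(t_\beta>0).
\]
In the second bound $|z+\Delta_\beta|\le t_\beta+Cr\le CN^\delta t_\beta$, by \eqref{tmin}. Now apply \eqref{spec}.
\end{proof}

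Fix $a,a'\in I\cup J$. Put $\hat v_i=v_i(E^2)$, $\hat v_\mu=1$, and $\mathbf e_\beta=\psi_\beta+\phi_\beta$. Define
\[
f_\beta=N\mathbf e_\beta(a)\mathbf e_\beta(a')-\delta_{aa'}\hat v_a,
\]
except that $f_\beta=0$ if $t_\beta=0$ and one of $a,a'$ is a row.

\begin{lem}\label{blocks}
For $\beta\in\cB$ we have $N\mathbf e_\beta(a)^2+|f_\beta|\lesssim1$. The set $\cB$ splits into at most $CKN^\delta/L$ blocks $B$, determined by $Y'$ and its basis, with the following properties. Each block has at most $CL$ elements. Its $t_\beta$ are all zero or all positive, and they differ by at most $L/N$. Finally,
\[
\Big|\sum_{\beta\in B}f_\beta\Big|\lesssim L^{1-\gamma/2}.
\]
\end{lem}

\begin{proof}
\emph{Positive singular values.} The pointwise bounds follow from \eqref{Gp}. Cut $[E-5r,E+5r]\cap[2R,\infty)$ into intervals $U$ of length between $L/(2N)$ and $L/N$. These define blocks, of size at most $CL$ by \eqref{Gp}. Let $F=G'_{aa'}-\delta_{aa'}\hat v_ag'$. We claim that
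\begin{equation}\label{imF}
|\im F(x+\ii\eta)|\lesssim L^{-\gamma/2}\qquad\text{for }x\in U,\ \eta=\sqrt L/N.
\end{equation}
If $E\ge K^4/N$, this follows from Lemma \ref{loc} and $\im\hat\Pi_a(E)=\hat v_a\im\hat h(E)$. Otherwise apply Lemma \ref{law} to $Y'$. Only the case $a=a'=i$ needs an argument. There $G'_{ii}=-1/(\sigma_ih')+O(L^{-\gamma/2})$ and $\hat v_i=1/(\fb\sigma_i)+O(K^4/N)$. The imaginary part of \eqref{quad} for $Y'$ gives
\[
\fb\im(-1/h')=\im h'+O(|d'|\eta/R^2+K^4/N)=\im h'+O(\sqrt L/K).
\]
This proves \eqref{imF}.

The function $F$ is the Stieltjes transform of a signed measure $\nu$, to which each $t_\beta>0$ contributes mass $f_\beta/(2N)$. By \eqref{Gp}, the Poisson integral of $|\nu|$ is $\lesssim1$ above $U$, at heights between $\eta$ and $|U|$. The indicator of $U$ differs from its Poisson smoothing at height $\eta$, at a point $t$, by at most
\[
C\eta\sum_{x\in\partial U}\int_\eta^{|U|}\frac{dy}{y^2+(t-x)^2}.
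\]
Integrating against $|\nu|$ and using \eqref{imF}, we get $|\nu(U)|\lesssim|U|L^{-\gamma/2}+\eta\log L$. This is the required bound.

\emph{The kernel.} It meets $\cB$ only in the square case, where its dimension is $n_0\sim K$. Cut it into blocks of $L$ consecutive indices and one remainder. Let $P$ be the projection on $\ker Y'$. It suffices to treat $a,a'\in J$.

On the circle $|z|=R$, Lemma \ref{law} for $Y'$ and the symmetries of $F$ give $|F|\le CK^{-\gamma/2}$ wherever $|\im z|\ge\sqrt K/N$. By \eqref{tmin} and the bound on $G'$ at $\ii R$, we have $|F'|\le C/R$ on the circle, where $F'$ is the derivative. So the bound on $F$ holds on the whole circle. Cauchy's formula yields
\[
|NP_{aa'}-\delta_{aa'}n_0|\le CK^{1-\gamma/2}.
\]
Since the basis of the kernel is Haar distributed, concentration on the orthogonal group gives $N\phi_\beta(a)^2\prec1$ and
\[
\sum_{\beta\in B}f_\beta=\frac{|B|}{n_0}(NP_{aa'}-\delta_{aa'}n_0)+O_\prec(\sqrt L).\qedhere
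\]
\end{proof}

\subsection{Random permutations and random signs}

\begin{lem}\label{que}
If $s_k,s_l>0$ are within $3r$ of $E$, then
\[
\Big|\sum_{\beta\in\cB}p^a_{k\beta}p^{a'}_{l\beta}-\delta_{kl}\delta_{aa'}\hat v_a\Big|\lesssim N^{-\delta}.
\]
\end{lem}

\begin{proof}
Let $x_\beta=\psi_\beta$ if $a$ is a row, and $x_\beta=\phi_\beta$ if it is a column. Define $y_\beta$ from $a'$ in the same way, and put $A=\sum_{\beta\in\cB}f_\beta x_\beta y_\beta^*$. By orthonormality, \eqref{deloc} and Lemma \ref{tail}, both $\sum_\cB b_{k\beta}b_{l\beta}$ and $\sum_\cB c_{k\beta}c_{l\beta}$ differ from $\delta_{kl}$ by $\lesssim N^{-\delta}$. So it suffices to prove $|\langle\bu_k,A\bu_l\rangle|\le N^{-\delta}$.

Let $\pi$ permute each block uniformly, independently of the other blocks and of $W$. Let $O$ be the orthogonal map which sends $\psi_\beta$ to $\psi_{\pi\beta}$ and $\phi_\beta$ to $\phi_{\pi\beta}$ for $\beta\in\cB$, and fixes the orthogonal complement of these vectors. Write $H=H'+\mathcal W$, where $\mathcal W$ contains the rows $\cK$. Given $Y'$ and its basis, $\hat H=H'+O\mathcal WO^*$ has the law of $H$. We may therefore prove the bound for $\hat H$.

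The eigenvectors of $\hat H$ are $O\hat\bu_k$, where $\hat\bu_k$ is an eigenvector of $O^*H'O+\mathcal W$. This last matrix is within $L/N$ of $H$ in norm, so $\|(H-s_k)\hat\bu_k\|\le2L/N$. Let $P_k$ be the spectral projection of $H$ on $[s_k-L^2/N,s_k+L^2/N]$. Then
\[
\|(1-P_k)\hat\bu_k\|\le2/L,\qquad\operatorname{rank}P_k\le CL^2,
\]
and $P_k$ does not depend on $\pi$.

Write $O^*AO=\sum_\beta f_{\pi\beta}x_\beta y_\beta^*=\bar A+A^\circ$, where $\bar A$ is formed from the block averages of $f$. The matrix $\bar A$ commutes with $O$. Lemma \ref{flat} for $\hat H$ and Lemma \ref{blocks} give
\[
|\langle\hat\bu_k,\bar A\hat\bu_l\rangle|\le\frac{N^{C\delta}}K\sum_B\Big|\sum_{\beta\in B}f_\beta\Big|\le N^{C\delta}L^{-\gamma/2}.
\]
Now condition on $H$, and let $\bu,\bu'$ be unit eigenvectors of $H$ in the ranges of $P_k,P_l$. Then $\langle\bu,A^\circ\bu'\rangle$ is a sum of independent centered terms, one for each block. By Lemma \ref{flat}, each is at most $N^{C\delta}L/K$ in modulus. Hoeffding's inequality gives $|\langle\bu,A^\circ\bu'\rangle|\le N^{C\delta}\sqrt{L/K}$. Therefore
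\[
|\langle\hat\bu_k,A^\circ\hat\bu_l\rangle|\le\|P_kA^\circ P_l\|+C\|A^\circ\|/L\le N^{C\delta}\big(L^{5/2}K^{-1/2}+L^{-1}\big).
\]
The sum of the two bounds is less than $N^{-\delta}$.
\end{proof}

\begin{proof}[Proof of \eqref{ld}]
Let $\varepsilon_\beta$ be i.i.d.\ uniform signs. Replacing each $\bw_\beta$ by $\varepsilon_\beta\bw_\beta$ preserves the law of $Y$. The new matrix is $O_1YO_2$, where the orthogonal maps $O_1$ and $O_2$ multiply $\psi_\beta$ and $\phi_\beta$ by $\varepsilon_\beta$. So the singular values are unchanged, and the unnormalized entries become
\[
\sum_\beta\varepsilon_\beta p^a_{k\beta}.
\]
Here we use that the $s_k$, $k\in\Lambda$, are simple eigenvalues of $H$. By \eqref{gs} and \eqref{gd}, this and $\Xi$ hold on $\{\chi>0\}$ outside an event of probability $\lesssim N^{-\delta/8}$. Condition on everything except the signs.

By Lemma \ref{tail}, we may restrict the sum for the index $k$ to $|t_\beta-s_k|\le r$. The error in $L^2$ is $\lesssim N^{-\delta/2}$. On $\Xi$, a dense and a sparse singular value are more than $2r$ apart. So the restricted sums for the dense indices are independent of those for the sparse indices.

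Lemmas \ref{flat}--\ref{que} hold simultaneously for all $E\in N^{-1}\mathbb Z$ which satisfy their hypotheses. Consider dense $k$ and $l$. If $|s_k-s_l|>2r$, their restricted sums are independent. Otherwise take $E$ within $1/N$ of $s_k$. By Lemmas \ref{tail} and \ref{que}, \eqref{cont} and the Cauchy--Schwarz inequality, the covariance matrix of the normalized dense entries differs from the identity by $\lesssim N^{-\delta/2}$. By Lemmas \ref{flat} and \ref{blocks}, all their coefficients are at most $N^{C\delta}K^{-1/2}$.

Hence \eqref{lind} replaces the dense entries by independent standard Gaussians, with error $\lesssim N^{-\delta/2}$. Restoring the full sums for the sparse indices and taking expectations proves \eqref{ld}.
\end{proof}

\appendix
\section{Proof of Lemmas \ref{det} and \ref{law}}

Write $[A]=\frac1N\sum_iA_i$. We use twice the identity
\begin{equation}\label{id}
2\re(1-[AB])=(1-[|A|^2])+(1-[|B|^2])+[|A-\bar B|^2].
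\end{equation}

\begin{proof}[Proof of Lemma \ref{det}]
Equation \eqref{MP} reads $z^2=\omega+[\sigma]-[\sigma B]$, with $\im\omega>0$ in the open quadrant. Its imaginary part gives \eqref{B}, and then $|\omega|\le C$ for bounded $z$. For two points,
\[
z^2-z'^2=(\omega-\omega')(1-[BB']),\qquad|B_i-\bar B_i'|\ge c|\omega-\bar\omega'|\ge c|\omega-\omega'|.
\]
So \eqref{id} gives
\begin{equation}\label{third}
|\omega-\omega'|^3\le C|z^2-z'^2|.
\end{equation}
These bounds extend to the closed quadrant.

On $\bD$, the equation $\Psi_z(h)=0$ shows that $|h|\le C$. Also $|h|=|z/\omega|\ge c|z|$, so only small $z$ remain for the lower bound. Write $h(\ii|z|)=\ii y$ with $y>0$. The equation gives $[(|z|+\sigma y)^{-1}]\le C$, so $y\ge c$ and $|\omega(\ii|z|)|\le C|z|$. By \eqref{third}, $\omega(z)$ is small. Since $h^{-1}[(\sigma-\omega)^{-1}]=d/z-h$ is bounded, $|h|\ge c$. Expanding $\Psi_z(h)=0$ now gives \eqref{quad}.

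For \eqref{hol} we may assume that $\vartheta=|z-z'|/|z|$ is small. If $|z|\ge\vartheta^{2/5}$, then \eqref{third} and $1/h=-\omega/z$ give $|h-h'|\le C(\vartheta/|z|)^{1/3}+C\vartheta\le C\vartheta^{1/5}$. Otherwise, for $z''$ on the segment from $z$ to $z'$, \eqref{quad} gives
\[
|h(z'')-h(z)|\,|h(z'')-\fb/h(z)|\le C\vartheta^{2/5}.
\]
So the connected curve $h(z'')$ stays in the union of two discs of radius $C\vartheta^{1/5}$. This proves \eqref{hol}.
\end{proof}

\begin{lem}\label{stab}
Let $0<\vartheta\le N^{-c}$, and let $z\in\bD$ have $\eta>0$. If $c/\log N\le|x|\le C$, $\im x\ge\vartheta$ and $|\Psi_z(x)|\le\vartheta^{10}$, then $|x-h(z)|\le\vartheta$ for large $N$.
\end{lem}

\begin{proof}
Suppose first that $|z|\le\vartheta^3$. Subtracting the expansions of $\Psi_z(x)$ and $\Psi_z(h)$ gives $|x-h||x-\fb/h|\le C\vartheta^3\log^2N$. Since $\im(x-\fb/h)\ge\vartheta$, the claim follows.

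Now let $|z|>\vartheta^3$. Put $A_i=\sigma_ix/(z+\sigma_ix)$. Direct calculation gives
\begin{equation}\label{st}
\frac zx\Psi_z(x)=\frac1x+z-\Big[\frac\sigma{z+\sigma x}\Big]=\frac{h-x}{xh}(1-[AB]).
\end{equation}
The imaginary part of the first equality, at $x$ and at $h$, gives
\[
1-[|A|^2]\ge-C\vartheta^9,\qquad1-[|B|^2]\ge c\eta.
\]
If $\eta\ge\vartheta^5$, then \eqref{id} gives $|1-[AB]|\ge c\vartheta^5$. If $\eta<\vartheta^5$, then $\im A_i\ge c\im(x\bar z)\ge c\vartheta^4$, while $\im B_i\ge0$. In this case \eqref{id} gives $|1-[AB]|\ge c\vartheta^8$. In both cases \eqref{st} yields $|x-h|\le C\vartheta^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{law}]
We enlarge $C_1$ so that the vertical segments used below stay in $\bD$. Put $\tilde g=\frac1N\sum_i\sigma_iG_{ii}$. We have the exact identity $\frac1N\sum_iG_{ii}=g-d/z$, so $\im\Tr G\le CN(1+\im g)$. The difference $G-G^{(\cT)}$ has trace norm at most $|\cT|/\eta$. The large deviation bounds and the Ward identity therefore give
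\begin{equation}\label{ldp}
S_\cT=-\operatorname{diag}\big((z+\sigma_ig)_{i\in\cT},\,(z+\tilde g)_{\mu\in\cT}\big)+O_\prec\Big(\sqrt{\frac{1+\im g}{N\eta}}\Big).
\end{equation}

If $|g|$ exceeds a large constant, then \eqref{ldp} gives $|G_{ii}|\le C/|g|$ for all $i$. This contradicts the exact identity. So $|g|\le C$, and the error in \eqref{ldp} is $O_\prec((N\eta)^{-1/2})$. Next, $|\partial_z\tilde g|\le C/\eta$, which gives $|\tilde g|\le C\log N$.

Whenever $|z+\tilde g|\ge N^{-\epsilon/4}$, averaging $G_{\mu\mu}$ in \eqref{ldp} gives $g=-(1+o(1))/(z+\tilde g)$, and hence $|z+\tilde g|\ge c$. For $\eta\ge1$ we have $|z+\tilde g|\ge1$. By continuity in $\eta$, the bound $|z+\tilde g|\ge c$ holds throughout. Consequently
\begin{equation}\label{gmu}
|g|\ge c/\log N,\qquad1/g=-(z+\tilde g)+O_\prec((N\eta)^{-1/2}).
\end{equation}

Fix $z$ and put $\vartheta=(N\eta)^{-1/25}$. At any point $z'=z+\ii t$, $0\le t\le1$, where $\im g\ge\vartheta$, \eqref{ldp} and the exact identity give $|\Psi_{z'}(g)|\prec\vartheta^{21/2}$. By Lemma \ref{stab}, $|g(z')-h(z')|\le\vartheta$ at such a point.

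Let $t_0$ be the smallest $t\ge0$ with $\im g(z+\ii t)\ge\vartheta$. Since $g(z)/z$ is the Stieltjes transform, at $z^2$, of a measure on $[0,\infty)$, we have $\im g(z')\ge|g(z')|\im z'/|z'|$. By \eqref{gmu}, this shows that $t_0\le C\vartheta|z|\log N$. Below $t_0$ the derivative of $g$ is at most $\vartheta/\im z'$ in modulus, so $|g(z)-g(z+\ii t_0)|\le C\vartheta\log N$. Together with \eqref{hol}, we obtain
\[
|g(z)-h(z)|\le C(\vartheta\log N)^{1/5}.
\]
Inserting this in \eqref{ldp} and \eqref{gmu} proves the lemma.
\end{proof}

\end{document}
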